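# UNIFORM CONVERGENCE OF SERIES ESTIMATORS OVER NEARLY DEGENERATE INDICES

Claude

*Autonomous unpublished manuscript*

This paper bounds the error of the least squares series estimator of $\mathbf E[\alpha(Y)|\lambda(X)=t]$ simultaneously over $t$, over $\alpha\in\mathcal A$, and over every $\lambda\in\Lambda$ whose sample Gram matrix is invertible. The data are i.i.d. and the basis is Lipschitz. The class $\Lambda$ is bounded and is either a VC class or has polynomial bracketing numbers. The class $\mathcal A$ has a finite uniform entropy integral or polynomial bracketing numbers, and its envelope has a bounded conditional second moment. Neither the distribution of $\lambda(X)$ nor the number of series terms is restricted. Uniformity inflates a standard error for one fixed index only by the square root of a logarithm, which involves the sample size, the Lipschitz constant, and the smallest sample eigenvalue. A minimax lower bound shows that this dependence on the eigenvalue is sharp. Under further moment and growth conditions, the bound improves the rate in Theorem 1L(ii) of Song (2008, *Econometric Theory* 24, 1463–1499). For bounded outcomes and Hölder regression functions, a modified series estimator attains Stone's rate for all indices at once, whatever their distributions, outside sets of index values of small probability.

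## 1. INTRODUCTION

This paper asks how accurately a series regression can estimate $\mathbf E[\alpha(Y)|\lambda(X)=t]$ for all $(\alpha,\lambda)\in\mathcal A\times\Lambda$ at once, when some of the indices $\lambda(X)$ are close to degenerate. The question arises whenever the conditioning variable is estimated or selected with the same data as the regression. A search over single indices or first-stage fits passes through candidates that are discrete, tightly clustered, or almost constant.

Song (2008) formulated this problem for series estimators and identified degeneracy as its main difficulty. He restricted attention to indices whose population Gram matrix has smallest eigenvalue at least $c_K$. For index classes of polynomial discrimination, his Theorem 1L(ii) gives the rate

$$\frac{\zeta_{\nu,K}}{c_K}\sqrt{\frac{\log n}{n}}+\frac{\zeta_{\nu,K}}{\sqrt{c_K}}K^{-d}. \tag{1}$$

Here $K$ is the number of terms, $\zeta_{\nu,K}$ bounds the basis and its derivatives, and $K^{-d}$ is the approximation error. His conditions include smoothness of a conditional density, and they imply $K^2=O(nc_K^2)$. The rate (1) falls short of the optimal rate of Stone (1982).

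Our main result, Theorem 1, is a finite-sample inequality for bounded index classes of polynomial complexity. It has no eigenvalue threshold, no density condition, and no condition on $K$. For fixed classes and a basis with a polynomially bounded Lipschitz constant, the stochastic error at each $(\lambda,t)$ is at most a standard error for that index and point, multiplied by a constant times $\sqrt{\log(n\vee \hat c_\lambda^{-1})}$. Here $\hat c_\lambda$ is the smallest sample eigenvalue. Theorem 2 shows that no estimator can improve this dependence on the eigenvalue.

Under moment and growth conditions, Corollary 1 replaces $c_K$ in the first term of (1) by $\sqrt{c_K}$. It also gives Stone's rate uniformly over $\mathcal A\times\Lambda$ for splines, when the regression functions are Hölder and the index densities are bounded above and below. Theorem 3 treats all indices, including singular ones, for bounded outcomes and Hölder regression functions.

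For a single regression function, the rates of Newey (1997) and de Jong (2002) were sharpened by Belloni, Chernozhukov, Chetverikov, and Kato (2015) and by Chen and Christensen (2015). They obtain Stone's rate for splines and wavelets under eigenvalue conditions. Peng (2026) studies regularized sieves. Maran and Szepesvári (2026, Thm. 3) give a fixed-design bound in terms of sample leverage and the sample Lebesgue constant, and Theorem 1 has the same form. Ballarin, Gonon, and Grigoryeva (2026) treat ill-conditioned sieves by ridge regression. These results keep the conditioning variable fixed.

Uniformity over the conditioning variable has been studied for kernel methods by Mammen, Rothe, and Schienle (2012), Escanciano, Jacho-Chávez, and Lewbel (2014), and Escanciano (2020), under conditions on the index density. The closest distribution-free result known to us is due to Balsubramani, Dasgupta, Freund, and Moran (2019). They bound empirical conditional probabilities uniformly over VC classes of sets, which corresponds to equal weights on a set.

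Series weights are harder to handle because each of them depends on the whole sample. Conditioning on $X_1,\dots,X_n$ does not help, since the regression errors have mean zero only given $\lambda(X)$, and this conditioning changes with $\lambda$. We round the index to a fine grid and regard the sample as drawn from a much larger sample, on which the rounded class is finite. Each member of the finite class can then be analyzed under its own conditioning. Large auxiliary samples were used for ordinary empirical measures by Devroye (1982).

The improvement concerns part (ii) of Song's theorem. His part (i) also admits unbounded index classes and classes whose entropy grows like a power, which we do not treat. Our condition on $\mathcal A$ differs from his, for a reason given after Assumption 2.

Section 2 gives definitions and examples, Section 3 contains the results, and Section 4 concludes. All proofs are in the Appendix.

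## 2. DEFINITIONS AND EXAMPLES

### 2.1. Definitions

Let $\mathcal A$ be a class of measurable real functions of $Y$ with measurable envelope $\bar\alpha$. Let $\Lambda$ be a class of measurable functions of $X$ with values in $[0,1]$. To avoid outer probabilities we take both classes to be countable. The classes and the distribution of the data may depend on $n$. Fix versions of

$$g_{\alpha,\lambda}(t)\triangleq\mathbf E[\alpha(Y)|\lambda(X)=t].$$

Let $F_\lambda$ be the law of $\lambda(X)$, and let $\mathcal S_\lambda\subset[0,1]$ satisfy $F_\lambda(\mathcal S_\lambda)=1$. Write $D^\mu$ for the $\mu$th derivative and put $|f|_\nu\triangleq\max_{\mu\le\nu}\sup_{t\in\mathcal S_\lambda}|D^\mu f(t)|$.

The symbol $\|\cdot\|$ denotes the euclidean norm of a vector or the operator norm of a matrix. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ of a vector are the usual ones, and $N_{[]}$ denotes a bracketing number. The letter $C$ denotes an absolute constant, unless stated otherwise, and may change between appearances.

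For $s>0$ and $L\ge1$, put $r\triangleq\lceil s\rceil-1$. The Hölder ball $\mathcal H(s,L)$ consists of the functions on $[0,1]$ whose derivatives of orders $0,\dots,r$ are bounded by $L$ and which satisfy $|D^rf(t)-D^rf(t')|\le L|t-t'|^{s-r}$.

**Assumption 1.** The pairs $(Y_i,X_i)$, $i=1,\dots,n$, are i.i.d., $n\ge2$, and $\mathbf E[\bar\alpha(Y)^2|X]\le\sigma^2$ almost surely for some $\sigma>0$.

**Assumption 2.** There are numbers $J,v,A\ge1$ for which (a) and (b) hold.

(a) Either the sets $\{(x,t):t\le\lambda(x)\}$, $\lambda\in\Lambda$, have VC dimension at most $v$, or $N_{[]}(\varepsilon,\Lambda,\mathcal L_1)\le(A/\varepsilon)^v$ for all $\varepsilon\in(0,1]$.

(b) Either $N_{[]}(\sigma\varepsilon,\mathcal A,\mathcal L_1)\le(A/\varepsilon)^v$ for all $\varepsilon\in(0,1]$, or, for all finite sequences of points $y_i$ and real numbers $a_i$,

$$\mathbf E\sup_{\alpha\in\mathcal A}\Big|\sum_ie_ia_i\alpha(y_i)\Big|\le J\Big(\sum_ia_i^2\bar\alpha(y_i)^2\Big)^{1/2}, \tag{2}$$

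where the $e_i$ are independent fair signs.

The complexity of the two classes enters only through

$$\kappa(x)\triangleq J^2+v\log(Ax).$$

After rescaling to $[0,1]$, the index classes in Theorems 1L(ii) and 1U(ii) of Song (2008) satisfy (a). Dudley's bound (van der Vaart and Wellner, 1996, Cor. 2.2.8) gives (2) with

$$J=C\sup_Q\int_0^1\sqrt{1+\log N(\varepsilon\|\bar\alpha\|_{Q,2},\mathcal A,\mathcal L_2(Q))}\,d\varepsilon,$$

where $N$ is the covering number and $Q$ ranges over finitely supported laws. Thus $\mathcal A$ may be infinite-dimensional. Song assumes a finite $\mathcal L_p$ bracketing integral instead. Theorem 1 would be false with that condition in place of (b).¹

### 2.2. Examples

*2.2.1. Conditional Distributions Given a Single Index.* Let $Y$ be scalar, $\mathcal A=\{1\{\cdot\le y\}\}$, and $\Lambda=\{\Phi(x'\theta)\}$. Here $\Phi$ is a continuous, strictly increasing distribution function, and $y$ and $\theta$ are rational. Assumption 2 holds with $J\le C$, $A=1$, and $v=\dim(X)+1$ for every law of $(Y,X)$. The regressors may be discrete or collinear, and $\theta$ may be arbitrarily close to zero.

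*2.2.2. Generated Regressors.* Suppose that a first stage produces $\hat\lambda(x)=\Phi(\psi(x)'\hat\theta)$, where $\psi$ has $m_n$ components and $\hat\theta$ is rational. Then (a) holds with $v=m_n+1$, which may diverge. Our bounds are simultaneous in $\lambda$, so they apply to the estimation of $g_{\alpha,\hat\lambda}$ however $\hat\theta$ was computed from the sample. They require neither sample splitting nor convergence of $\hat\theta$.

## 3. UNIFORM CONVERGENCE OF SERIES ESTIMATORS

Let $p^K:[0,1]\to\mathbf R^K$ be a vector of basis functions. Let $P_\lambda$ be the matrix with rows $p^K(\lambda(X_i))'$, and put

$$\hat Q_\lambda\triangleq P_\lambda'P_\lambda/n,\qquad Q_\lambda\triangleq\mathbf E\hat Q_\lambda,\qquad \hat c_\lambda\triangleq\lambda_{\min}(\hat Q_\lambda),\qquad\Lambda(c)\triangleq\{\lambda:\lambda_{\min}(Q_\lambda)\ge c\}.$$

With $a_\alpha\triangleq(\alpha(Y_1),\dots,\alpha(Y_n))'$, the series estimator is

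$$\hat g_{\alpha,\lambda}(t)\triangleq p^K(t)'(P_\lambda'P_\lambda)^-P_\lambda'a_\alpha,$$

where the superscript denotes the Moore–Penrose inverse. Fix an integer $\nu\ge0$.

**Assumption 3.** For some $\zeta\ge1$, the maps $D^\mu p^K$, $0\le\mu\le\nu$, are bounded in norm by $\zeta$ and are Lipschitz with constant $\zeta$.

We have $D^\nu\hat g_{\alpha,\lambda}(t)=w_{\lambda,t}'a_\alpha$, where

$$w_{\lambda,t}\triangleq P_\lambda(P_\lambda'P_\lambda)^-D^\nu p^K(t).$$

For any $w\in\mathbf R^n$, define the conservative standard error

$$\operatorname{se}(w)\triangleq\Big(\sum_{i=1}^nw_i^2\{\sigma^2+\bar\alpha(Y_i)^2\}\Big)^{1/2}.$$

Finally, fix arbitrary vectors $\beta_{\alpha,\lambda}\in\mathbf R^K$ and put $\Delta_{\alpha,\lambda}\triangleq|g_{\alpha,\lambda}-p^{K\prime}\beta_{\alpha,\lambda}|_0$.

### 3.1. Uniform Convergence of Least Squares

**THEOREM 1.** *Suppose that Assumptions 1–3 hold. With probability at least $1-C/n$, the following holds for all $\alpha\in\mathcal A$, all $t\in[0,1]$, and all $\lambda\in\Lambda$ with $\hat c_\lambda>0$:*

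$$\big|D^\nu\hat g_{\alpha,\lambda}(t)-D^\nu p^K(t)'\beta_{\alpha,\lambda}\big|\le C\sqrt{\kappa(n\vee\zeta\vee\hat c_\lambda^{-1})}\,\operatorname{se}(w_{\lambda,t})+2\Delta_{\alpha,\lambda}\|w_{\lambda,t}\|_1+\frac{C\sigma}{n^2}. \tag{3}$$

To bound the distance to $D^\nu g_{\alpha,\lambda}(t)$ on $\mathcal S_\lambda$, add $|g_{\alpha,\lambda}-p^{K\prime}\beta_{\alpha,\lambda}|_\nu$ to the right side. No continuity of $g_{\alpha,\lambda}$ in $\lambda$ is assumed.

The factors $\operatorname{se}(w_{\lambda,t})$ and $\|w_{\lambda,t}\|_1$ govern the noise and the worst-case bias even when $\lambda$ is fixed in advance. They can be small when $\hat c_\lambda$ is tiny. For example, if $\nu=0$ and $\hat c_\lambda>0$, the average of $\|w_{\lambda,t}\|^2$ over the points $t=\lambda(X_i)$ is exactly $K/n$. If $\zeta$ and $1/\hat c_\lambda$ are bounded by any fixed power of $n$, the multiplier in (3) is of order $\sqrt{\log n}$ for fixed classes.

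We next derive rates in the form used by Song (2008). Put $\zeta_{\mu,K}\triangleq\max_{j\le\mu}\sup_t\|D^jp^K(t)\|$.

**COROLLARY 1.** *Suppose that Assumptions 1 and 2 hold and that $\mathbf E[\bar\alpha(Y)^p|X]\le\sigma^p$ for fixed $\sigma$ and $p>2$.*

*(i) Suppose that Assumption 3 holds and that $\sup_{\alpha,\lambda}|g_{\alpha,\lambda}-p^{K\prime}\beta_{\alpha,\lambda}|_\nu=O(K^{-d})$. Put $\kappa_n\triangleq\kappa(n\vee\zeta\vee c_K^{-1})$, and assume*

$$(\zeta_{0,K}^2/c_K)^{p/(p-2)}\,\kappa_n/n\to0. \tag{4}$$

*Then*

$$\sup_{(\alpha,\lambda)\in\mathcal A\times\Lambda(c_K)}|\hat g_{\alpha,\lambda}-g_{\alpha,\lambda}|_\nu=O_P\Big(\frac{\zeta_{\nu,K}}{\sqrt{c_K}}\Big\{\sqrt{\frac{\kappa_n}{n}}+K^{-d}\Big\}\Big).$$

*(ii) Suppose instead that every $F_\lambda$ has a density on $[0,1]$ between two fixed positive constants. Suppose that every $g_{\alpha,\lambda}$ lies in a fixed ball $\mathcal H(s,L)$ with $s>\nu$, that $p>2+1/s$, and that $\kappa(n)=o(n)$. Use B-splines of a fixed degree at least $s$ with equally spaced knots, and take $K\asymp(n/\kappa(n))^{1/(2s+1)}$. Then*

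$$\sup_{(\alpha,\lambda)\in\mathcal A\times\Lambda}|\hat g_{\alpha,\lambda}-g_{\alpha,\lambda}|_\nu=O_P\big((\kappa(n)/n)^{(s-\nu)/(2s+1)}\big).$$

Suppose that the classes are fixed and that $\zeta$ and $1/c_K$ grow at most polynomially in $n$. Then the stochastic term in (i) is the one in (1) multiplied by $\sqrt{c_K}$. The rate in (ii) is then $(\log n/n)^{(s-\nu)/(2s+1)}$, which is optimal even for one regression function (Stone, 1982).

Condition (4) has the form used by Belloni et al. (2015) for one regression. For splines with $c_K$ constant, it allows $K=o((n/\log n)^{1-2/p})$, which goes beyond Song's range when $p>4$. For smaller $p$, or for power series, it can be more restrictive than his growth condition. Theorem 1 needs neither condition.

### 3.2. A Lower Bound

Let $X$ be uniform on $[0,1]$, with binary digits $\xi_j(X)$. For an integer $v\ge1$, put

$$\Lambda\triangleq\{2^{-k}\xi_j:k\ge1,\ 1\le j\le2^{kv}\}. \tag{5}$$

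Take $Y\in\{-1,1\}$, let $\mathcal A$ contain only the identity, and use $p^2(t)=(1,t)'$. For $\lambda=2^{-k}\xi_j$, take $\mathcal S_\lambda=\{0,2^{-k}\}$. Every regression function is affine on $\mathcal S_\lambda$, so there is no approximation error. We omit the subscript $\alpha$.

**THEOREM 2.** *The class (5) satisfies Assumption 2(a) with $A=3$. Let $0<c\le2^{-9}$.*

*(i) For every estimator $(\bar g_\lambda)_{\lambda\in\Lambda}$, there is a conditional law of $Y$ given $X$ under which, with probability at least $1/2$,*

$$\sup_{\lambda\in\Lambda(c)}|\bar g_\lambda-g_\lambda|_0\ge\frac1{12}\Big(1\wedge\sqrt{\frac{v\log(1/c)}n}\Big).$$

*(ii) Suppose that $c\le1/n$ and $v\log(1/c)\le n/8$. For every conditional law, Theorem 1 yields $\sup_{\lambda\in\Lambda(c)}|\hat g_\lambda-g_\lambda|_0\le C\sqrt{v\log(1/c)/n}$ with probability at least $1-C/n$.*

*(iii) If $Y$ is a fair sign independent of $X$, then $\sup_{\lambda\in\Lambda}|\hat g_\lambda-g_\lambda|_0\ge1$ almost surely, for every $n$.*

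Parts (i) and (ii) show that the term $v\log(1/\hat c_\lambda)$ in (3) has the right order. Part (iii) shows that least squares need not be consistent uniformly over all of $\Lambda$, even with two series terms and regression functions that vanish identically.

### 3.3. Uniform Convergence with a Rounded Index

The eigenvalue can be removed from the multiplier by rounding the index. Let $G\ge n$ be an integer and put $\mathbb G\triangleq\{0,1/G,\dots,1\}$. Let $U,U_1,\dots,U_n$ be uniform on $[0,1)$, independent of each other and of the data. Define

$$\tilde\lambda(x,u)\triangleq\lfloor G\lambda(x)+u\rfloor/G,\qquad\tilde Z_i\triangleq\tilde\lambda(X_i,U_i),\qquad\tilde g_{\alpha,\lambda}(z)\triangleq\mathbf E[\alpha(Y)|\tilde\lambda(X,U)=z].$$

Thus $\tilde Z_i$ is one of the two grid neighbors of $\lambda(X_i)$. Let $\tilde F_\lambda$ be its law, and set $\tilde g_{\alpha,\lambda}(z)=0$ if $\tilde F_\lambda\{z\}=0$. A *weight rule* is any nonrandom map $W:\mathbb G^n\to\mathbf R^n$. The following inequality underlies both Theorem 1 and Theorem 3.

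**PROPOSITION 1.** *Suppose that Assumptions 1 and 2 hold, and fix at most $G^3$ weight rules. With probability at least $1-C/G$,*

$$\Big|\sum_{i=1}^nw_i\{\alpha(Y_i)-\tilde g_{\alpha,\lambda}(\tilde Z_i)\}\Big|\le C\sqrt{\kappa(G)\wedge n}\,\operatorname{se}(w),\qquad w=W(\tilde Z_1,\dots,\tilde Z_n), \tag{6}$$

*for all of these rules and all $(\alpha,\lambda)\in\mathcal A\times\Lambda$.*

The rules need not be continuous, local, or close to any population limit. We may therefore choose series weights by minimizing a bound on bias plus noise, as in the optimal recovery approach of Donoho (1994).

Suppose that $\bar\alpha\equiv\sigma=1$. Fix $s$ and $L$, and put $G\triangleq\lceil(nL)^{1/(s\wedge1)}\rceil$ and $\tau\triangleq(\sqrt2C+1)\sqrt{\kappa(G)}$, with $C$ as in (6). Let $\mathcal P_K$ be the space of piecewise polynomials of degree at most $r$ on a partition of $[0,1]$ into $K$ equal intervals. For $z\in\mathbb G$, define

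$$\rho_\lambda(z)\triangleq\min_{K\le n}\ \min_w\big\{LK^{-s}(1+\|w\|_1)+\tau\|w\|\big\}, \tag{7}$$

where $w$ must satisfy $\sum_iw_iq(\tilde Z_i)=q(z)$ for all $q\in\mathcal P_K$. Choose a minimizer as a function of $(z,\tilde Z_1,\dots,\tilde Z_n)$. If no feasible pair exists, put $\rho_\lambda(z)=\infty$ and $w=0$.

For $t\in[0,1]$, let $z$ be whichever of $\lfloor Gt\rfloor/G$ and $\lceil Gt\rceil/G$ has the smaller value of (7). Put $\rho_\lambda(t)\triangleq\rho_\lambda(z)$ and $\check g_{\alpha,\lambda}(t)\triangleq w'a_\alpha$, using the weights for $z$.

**THEOREM 3.** *Suppose that Assumptions 1 and 2 hold with $\bar\alpha\equiv\sigma=1$, and that every $g_{\alpha,\lambda}$ lies in $\mathcal H(s,L)$. With probability at least $1-C/n$, for all $(\alpha,\lambda)\in\mathcal A\times\Lambda$, $t\in[0,1]$, and $u\in(0,1]$,*

$$|\check g_{\alpha,\lambda}(t)-g_{\alpha,\lambda}(t)|\le\rho_\lambda(t)+\frac1n\qquad\text{and}\qquad F_\lambda\{\rho_\lambda>u\}\le\frac{C_sL^{1/s}\kappa(G)}{n\,u^{2+1/s}},$$

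*where $C_s$ depends only on $s$.*

For fixed classes and fixed $\varepsilon>0$, the error is thus $O((\log n/(n\varepsilon))^{s/(2s+1)})$ outside a set of $F_\lambda$-probability at most $\varepsilon$. This holds for every $\lambda$ at once, whether $F_\lambda$ is absolutely continuous, discrete, or singular. The exceptional set depends on $\lambda$ and can be read off the data. For design-dependent rates with a fixed regressor, see Gaïffas (2005) and Schmidt-Hieber and Zamolodtchikov (2024).

## 4. CONCLUSION

Under Assumptions 1–3, the fixed-design error bound for a series estimator remains valid uniformly over the conditioning variable, up to a multiplier whose square is logarithmic in the smallest sample eigenvalue. This dependence is sharp, and rounding the index removes it. We do not know whether a comparable bound holds for index classes whose entropy grows like a power, or for dependent data.

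## NOTES

1. Let $X$ be uniform on $[0,1]$, $e$ an independent fair sign, $Y=(X,e)$, and $\lambda(x)=x$. Let $\mathcal A_k$ consist of the functions $ef(x)$, where $f$ vanishes outside $[0,2^{-k})$ and is a constant $\pm1$ on each of $m_k=\lceil2^{k/p}\rceil$ equal subintervals of that set. Put $\mathcal A=\bigcup_k\mathcal A_k$. The classes $\mathcal A_j$, $j\ge k$, fit in one bracket of $\mathcal L_p$ size $2^{1-k/p}$, and at most $k2^{m_k}$ functions remain. Hence $\log N_{[]}(\varepsilon,\mathcal A,\mathcal L_p)=O(1/\varepsilon)$. All regression functions vanish. Now take the single basis function $2^{k/2}(1-2^kt)_+$ with $2^k\asymp\sqrt n$, so that $\hat c_\lambda$ is of order one. On each subinterval, match the sign of $f$ to the sign of the weighted sum of the $e_i$ there. This makes $|\hat g_{\alpha,\lambda}(0)|/\|w_{\lambda,0}\|$ of order $\sqrt{m_k}\asymp n^{1/(4p)}$.

## APPENDIX: Mathematical Proofs

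By rescaling $\mathcal A$, we take $\sigma=1$. We write $Z_i\triangleq\lambda(X_i)$ and often omit the subscripts $\alpha$ and $\lambda$. By countability, the following hold almost surely for all $\alpha$, $\lambda$, $G$, and $i$:

$$Z_i\in\mathcal S_\lambda,\qquad|g(Z_i)|\le1,\qquad\tilde F_\lambda\{\tilde Z_i\}>0.$$

Also, $|\tilde g|\le1$. Since $\tilde\lambda$ is a function of $(\lambda(X),U)$ and $U$ is independent of the data,

$$\tilde g(z)=\mathbf E[g(\lambda(X))|\tilde\lambda=z]\quad\text{whenever }\tilde F_\lambda\{z\}>0. \tag{A.1}$$

Two standard inequalities are used repeatedly. If the $\eta_i\in[0,1]$ are independent, then $\mathbf Ee^{\eta_i}\le e^{2\mathbf E\eta_i}$, so

$$\mathbf P\Big\{\sum\eta_i>2\sum\mathbf E\eta_i+x\Big\}\le e^{-x}. \tag{A.2}$$

Under (2), the bounded differences inequality (McDiarmid, 1989) gives, for $x\ge0$,

$$\mathbf P\Big\{\sup_\alpha\Big|\sum e_ia_i\alpha(y_i)\Big|>(J+x)\Big(\sum a_i^2\bar\alpha(y_i)^2\Big)^{1/2}\Big\}\le e^{-x^2/2}. \tag{A.3}$$

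### A.1. Proofs of the Main Results

**Proof of Theorem 1.** We work on the event $\max_i\bar\alpha(Y_i)\le n$, which has probability at least $1-1/n$. Fix an integer $b\ge n\vee\zeta$, and put $G=b^{10}$ and $\ell\triangleq D^\nu p^K$. Define $\tilde P$ and $\tilde Q$ like $P_\lambda$ and $\hat Q_\lambda$, with $\tilde Z_i$ in place of $Z_i$. Write $w=w_{\lambda,t}$ and

$$\tilde w\triangleq\tilde P(\tilde P'\tilde P)^-\ell(z),\qquad z=\lfloor Gt\rfloor/G.$$

As $t$ varies, this defines $G+1$ weight rules. We show below that, whenever $\hat c_\lambda\ge1/b$:

(A) $\|\hat Q-\tilde Q\|\le2b^{-8}$ and $\sqrt n\|w-\tilde w\|\le7b^{-4}$.

(B) $\big|\sum_iw_i\{\tilde g(\tilde Z_i)-p^K(Z_i)'\beta\}\big|\le2\Delta\|w\|_1+2b^{-6}$.

Because $P_\lambda'w=\ell(t)$,

$$D^\nu\hat g(t)-\ell(t)'\beta=\sum_iw_i\{\alpha(Y_i)-\tilde g(\tilde Z_i)\}+\sum_iw_i\{\tilde g(\tilde Z_i)-p^K(Z_i)'\beta\}.$$

By (A), replacing $w$ with $\tilde w$ changes the first sum by at most $7(n+1)b^{-4}$. Apply Proposition 1 and (B). Outside an event of probability $Cb^{-10}$, we obtain

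$$|D^\nu\hat g(t)-\ell(t)'\beta|\le C\sqrt{\kappa(b)\wedge n}\,\operatorname{se}(\tilde w)+2\Delta\|w\|_1+Cb^{-3} \tag{A.4}$$

for all $\alpha$ and $t$ and all $\lambda$ with $\hat c_\lambda\ge1/b$.

Claim (A) also gives $\operatorname{se}(\tilde w)\le\operatorname{se}(w)+Cb^{-3}$. The exceptional probabilities, summed over all integers $b\ge n\vee\zeta$, total at most $C/n$. We may therefore take $b=\lceil n\vee\zeta\vee\hat c_\lambda^{-1}\rceil$ separately for each $\lambda$. This proves (3).

*Proof of (A).* The matrices $P_\lambda/\sqrt n$ and $\tilde P/\sqrt n$ have norms at most $b$, and their difference has norm at most $\zeta/G\le b^{-9}$. This gives the first bound. It follows that $\|\hat Q^{-1}\|\le b$, $\|\tilde Q^{-1}\|\le2b$, and $\|\hat Q^{-1}-\tilde Q^{-1}\|\le4b^{-6}$. Moreover, $\|\ell(t)\|\le b$ and $\|\ell(t)-\ell(z)\|\le b^{-9}$. Changing the three factors of $\sqrt n\,w=(P_\lambda/\sqrt n)\hat Q^{-1}\ell(t)$ one at a time gives

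$$\sqrt n\|w-\tilde w\|\le b^{-7}+4b^{-4}+2b^{-7}\le7b^{-4}.$$

*Proof of (B).* We have

$$\hat c_\lambda\|\beta\|^2\le\frac1n\sum_i\{p^K(Z_i)'\beta\}^2\le(1+\Delta)^2.$$

Any index value that can be rounded to $\tilde Z_i$ lies within $2/G$ of $Z_i$. Hence (A.1) gives

$$|\tilde g(\tilde Z_i)-p^K(Z_i)'\beta|\le\Delta+2\zeta\|\beta\|/G\le\Delta+2b^{-8}(1+\Delta).$$

The claim follows because $\|w\|_1\le\sqrt n\|w\|\le\zeta/\sqrt{\hat c_\lambda}\le b^2$. ∎

**Proof of Corollary 1.** Constants here may depend on the fixed quantities in the statement.

(i) Put $B\triangleq\zeta_{0,K}^2/c_K$. We may assume that $\Lambda(c_K)$ is nonempty, and then taking the trace of $Q_\lambda$ shows that $B\ge K\ge1$. Use the preceding proof with $b=\lceil4(n\vee\zeta\vee c_K^{-1})\rceil$. Then $K\le b^3\le G$ and

$$\|\mathbf E\tilde Q-Q_\lambda\|\vee\|\tilde Q-\hat Q_\lambda\|\le2b^{-8}\le c_K/100,$$

because the first bound in (A) does not use $\hat c_\lambda$. Apply Lemma A3 to $M=p^Kp^{K\prime}/\zeta_{0,K}^2$. Condition (4) implies $B\kappa_n/n\to0$. Thus, with probability tending to one,

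$$\lambda_{\min}(\tilde Q)\wedge\hat c_\lambda\ge c_K/4\ge1/b\quad\text{for all }\lambda\in\Lambda(c_K).$$

Fix a derivative order $\mu\le\nu$. On this event (A.4) applies at order $\mu$. The Cauchy–Schwarz inequality gives

$$\|w\|\vee\|\tilde w\|\le\frac{2\zeta_{\mu,K}}{\sqrt{nc_K}},\qquad\tilde w_i^2\le\|\tilde w\|^2\,\frac{p^K(\tilde Z_i)'\tilde Q^{-1}p^K(\tilde Z_i)}n\le\frac{4B}n\|\tilde w\|^2. \tag{A.5}$$

It remains to compare $\operatorname{se}(\tilde w)$ with $\|\tilde w\|$. Put $T\triangleq B^{1/(p-2)}$ and condition on $(X_i,U_i)_{i\le n}$. By Lemma A1 and Markov's inequality, with probability at least $1-1/G$ there are at most $e^{C\kappa_n}$ distinct vectors $\tilde w$. For each nonzero one, apply (A.2) to

$$\eta_i=\tilde w_i^2(\bar\alpha(Y_i)\wedge T)^2/(T\|\tilde w\|_\infty)^2.$$

A union bound and (A.5) show that, with probability tending to one,

$$\operatorname{se}(\tilde w)^2\le\|\tilde w\|^2\Big[3+\frac{CB\kappa_nT^2}n+\frac{4B}n\sum_i\bar\alpha(Y_i)^21\{\bar\alpha(Y_i)>T\}\Big]$$

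for all $t$ and all $\lambda\in\Lambda(c_K)$. The middle term tends to zero by (4). The last term has expectation at most $4BT^{2-p}=4$. Hence the first term of (A.4) is $O_P(\zeta_{\mu,K}\sqrt{\kappa_n/(nc_K)})$, uniformly.

Now use $\|w\|_1\le\sqrt n\|w\|$ and add the approximation error. The remaining terms are absorbed because $\zeta_{\nu,K}/\sqrt{c_K}\ge1$.

(ii) Multiply the B-splines by $\sqrt K$, which leaves the estimator unchanged. We use the following standard facts (Schumaker, 2007, Chs. 4 and 6).

- The components $p_j$ are nonnegative and sum to $\sqrt K$. At each point, only a bounded number of consecutive components are nonzero.
- Their Gram matrix under Lebesgue measure has eigenvalues between two positive constants.
- We have $\|D^\mu p^K(t)\|_1\le CK^{\mu+1/2}$, and Assumption 3 holds with $\zeta\le CK^{\nu+3/2}$.
- Each $g\in\mathcal H(s,L)$ admits a $\beta$ with $|g-p^{K\prime}\beta|_\mu\le CK^{\mu-s}$ for all $\mu\le\nu$.

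Thus $\Lambda=\Lambda(c)$ for a fixed $c>0$, and $\kappa_n\asymp\kappa(n)$. Condition (4) holds because $p/(p-2)<2s+1$.

By both bounds in Lemma A3, the eigenvalues of all the matrices $\hat Q_\lambda$ lie between two positive constants with probability tending to one. The inverse of a positive definite band matrix has entries bounded by $C\gamma^{|j-k|}$, where $C$ and $\gamma<1$ depend only on the bandwidth and the eigenvalue bounds (Demko, Moss, and Smith, 1984). Also,

$$\frac1n\sum_ip_j(Z_i)=K^{-1/2}\sum_k\hat Q_{jk}\le CK^{-1/2}.$$

It follows that

$$\|w\|_1\le CK^{-1/2}\|\hat Q^{-1}D^\mu p^K(t)\|_1\le CK^\mu.$$

Insert this in (A.4), together with the stochastic bound from (i). The error is $O_P(K^\nu\{\sqrt{K\kappa(n)/n}+K^{-s}\})$, which is the stated rate. ∎

**Proof of Theorem 2.** The indices with $2^{-k}\le\varepsilon$ lie in the bracket $[0,\varepsilon]$, and at most $2\varepsilon^{-v}$ others remain. This verifies Assumption 2(a).

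Put $h=2^{-k}$. A design with mass $\pi$ at $h$ and mass $1-\pi$ at zero has a Gram matrix with determinant $h^2\pi(1-\pi)$ and largest eigenvalue in $[1,2]$. In particular,

$$h^2/8\le\lambda_{\min}(Q_\lambda)\le h^2/4. \tag{A.6}$$

(i) Take $k=\lfloor\frac12\log_2(1/(8c))\rfloor$ and $m=2^{kv}$. Then $m\ge8$ and $\log m\ge(v/6)\log(1/c)$. By (A.6), the indices $\lambda_j=2^{-k}\xi_j$, $j\le m$, belong to $\Lambda(c)$.

Put $\delta^2\triangleq\frac14\wedge\frac{\log m}{6n}$, and define $\mathbf P_j$ by $\mathbf E_j[Y|X]=\delta(2\xi_j(X)-1)$. The digits are independent, so under $\mathbf P_j$ we have $g_{\lambda_l}(0)=-\delta\,1\{l=j\}$. Any estimator with error less than $\delta/2$ therefore identifies $j$.

Let $\mathbf P_0$ make $Y$ an independent fair sign. Then $\mathrm{KL}(\mathbf P_j\|\mathbf P_0)\le\chi^2(\mathbf P_j\|\mathbf P_0)=\delta^2$. Hence the mutual information between the sample and a uniformly chosen $j$ is at most $n\delta^2$. By Fano's inequality, identification fails for some $j$ with probability at least

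$$1-\frac{n\delta^2+\log2}{\log m}\ge\frac12.$$

Finally, $\delta/2$ is at least the stated lower bound.

(ii) By (A.6), $\Lambda(c)$ has at most $c^{-v/2}\le e^{n/16}$ members. By Hoeffding's inequality, all their sample proportions $\pi$ lie in $[1/4,3/4]$ with probability at least $1-2e^{-n/16}$. On that event $\hat c_\lambda\ge3h^2/32\ge3c/8$. The fitted values on $\mathcal S_\lambda$ are group means, so $\|w_{\lambda,t}\|^2\le4/n$ there. Apply Theorem 1 with $\Delta=0$, $J=1$, and $\zeta=\sqrt2$.

(iii) Given the $Y_i$, the vectors $(\xi_j(X_i))_{i\le n}$, $j\ge1$, are independent and uniform on $\{0,1\}^n$. Almost surely one of them equals $(1\{Y_i=1\})_{i\le n}$. For this $j$ and a large enough $k$, the index $2^{-k}\xi_j$ belongs to $\Lambda$, and least squares fits every $Y_i$ exactly. The regression function is zero, so the error is at least one. ∎

**Proof of Proposition 1.** Write $\kappa=\kappa(G)$, so that $\kappa\ge1+\log G$. For any set $I$ of observations, the Cauchy–Schwarz inequality gives

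$$\sum_{i\in I}|w_i|\,|\alpha(Y_i)-\tilde g(\tilde Z_i)|\le\sqrt{2|I|}\,\operatorname{se}(w). \tag{A.7}$$

We may therefore assume $\kappa<n$. Suppose first that (2) holds. We prove (6) together with the following claim, which is also trivial when $\kappa\ge n$.

(C) With probability at least $1-C/G$, for every $\lambda$, at most $C\kappa$ observations satisfy $\tilde F_\lambda\{\tilde Z_i\}<G^{-3}$.

*Step 1: Reduction.* Replace $\alpha$ by $\alpha1\{\bar\alpha\le G\}$, and truncate the envelope in the same way. Condition (2) is preserved. With probability at least $1-1/G$, no sample value changes. Each $\tilde g$ changes by at most $1/G$, so the sum in (6) changes by at most $\|w\|_1/G\le\operatorname{se}(w)$. Hence we may assume $\bar\alpha\le G$.

By Lemma A2, it now suffices to fix a regular pool and to draw the observations independently from its empirical law $\mathbf P^*$.

*Step 2: Light and heavy points.* Call $z$ *light* for $\lambda$ if $\mathbf P^*\{\tilde\lambda=z\}<G^{-2}$, and *heavy* otherwise. The light points have total mass at most $(G+1)G^{-2}\le2/n$. Apply (A.2) and take a union bound over the $e^{C\kappa}$ restrictions of $\tilde\lambda$ to the pool. With probability at least $1-1/G$, at most $C\kappa$ observations fall on light points, for every $\lambda$.

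By (A.11), every point with $\tilde F_\lambda\{z\}<G^{-3}$ is light, which proves (C). By (A.7), the observations on light points contribute at most $C\sqrt\kappa\,\operatorname{se}(w)$ to (6).

For heavy $z$, put $g^*_\alpha(z)\triangleq\mathbf E^*[\alpha(Y)|\tilde\lambda=z]$. Apply (A.11) to $\alpha$, $1$, and $\bar\alpha^2$, and divide by $\mathbf P^*\{\tilde\lambda=z\}$. This gives

$$|g_\alpha^*(z)-\tilde g_{\alpha,\lambda}(z)|\le2G^{-2},\qquad\mathbf E^*[\bar\alpha(Y)^2|\tilde\lambda=z]\le1+2G^{-2}\le2. \tag{A.8}$$

Replacing $\tilde g$ by $g^*$ at heavy points therefore costs at most $2G^{-2}\|w\|_1\le\operatorname{se}(w)$.

*Step 3: One restriction and one rule.* The weights, the heavy points, and the functions $g_\alpha^*$ depend on $\lambda$ only through the restriction of $\tilde\lambda$ to the pool. Fix one restriction and one rule, and condition on $\tilde Z_1,\dots,\tilde Z_n$. Then $w$ and $H\triangleq\{i:\tilde Z_i\text{ is heavy}\}$ are fixed. The $Y_i$ are independent, with laws $\mathbf P^*(\cdot|\tilde\lambda=\tilde Z_i)$. Let $Y_i'$ be independent copies under this conditioning, and define

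$$R\triangleq\sup_\alpha\Big|\sum_{i\in H}w_i\{\alpha(Y_i)-g_\alpha^*(\tilde Z_i)\}\Big|,\qquad R'\triangleq\sup_\alpha\Big|\sum_{i\in H}w_i\{\alpha(Y_i)-\alpha(Y_i')\}\Big|,$$

$$V^2\triangleq\sum_{i\in H}w_i^2\{\bar\alpha(Y_i)^2+\bar\alpha(Y_i')^2\}.$$

Swap each pair $(Y_i,Y_i')$ independently with probability $1/2$. This preserves the joint law and $V$, and it inserts fair signs in $R'$. Two applications of (A.3) give

$$\mathbf P\{R'>2(J+x)V\}\le2e^{-x^2/2}. \tag{A.9}$$

Now fix values of the $Y_i$ with $R>9(J+x)\operatorname{se}(w)$, and choose an $\alpha$ whose sum exceeds this level. By (A.8) and the inequalities of Chebyshev and Markov, each of the following holds with probability at least $3/4$ over the copies:

$$\Big|\sum_{i\in H}w_i\{\alpha(Y_i')-g_\alpha^*(\tilde Z_i)\}\Big|\le\sqrt8\,\|w\|,\qquad\sum_{i\in H}w_i^2\bar\alpha(Y_i')^2\le8\|w\|^2.$$

When both hold, $V\le\sqrt8\operatorname{se}(w)$ and $R'>6(J+x)\operatorname{se}(w)\ge2(J+x)V$. Thus (A.9) implies

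$$\mathbf P\{R>9(J+x)\operatorname{se}(w)\}\le4e^{-x^2/2}.$$

Remove the conditioning on the $\tilde Z_i$. Take $x=C\sqrt\kappa$ and sum over the restrictions and the rules. Together with Step 2, this proves (6) under (2).

*Step 4: The bracketing alternative in Assumption 2(b).* Cover $\mathcal A$ by at most $(AG^4)^v$ brackets of $\mathcal L_1$ size $G^{-4}$, and select one member of $\mathcal A$ from each. By the maximal inequality for finitely many sub-Gaussian variables, the selected class satisfies (2) with constant $C\sqrt\kappa$. Hence (6) holds for it, and (C) holds.

Let $\alpha_0$ be the selected member of a bracket containing $\alpha$, and let $\omega$ be the width function of that bracket. Then $\mathbf P\{\omega(Y)>1/G\}\le G^{-3}$. By (A.2), with probability at least $1-1/G$, at most $C\kappa$ observations have $\omega(Y_i)>1/G$, for every bracket. Moreover, $|\tilde g_{\alpha,\lambda}(z)-\tilde g_{\alpha_0,\lambda}(z)|\le1/G$ whenever $\tilde F_\lambda\{z\}\ge G^{-3}$.

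By (C), the residuals for $\alpha$ and $\alpha_0$ therefore differ by at most $2/G$ at all but $C\kappa$ observations. Apply (A.7) to those observations and use $2\|w\|_1/G\le2\operatorname{se}(w)$ for the rest. ∎

**Proof of Theorem 3.** Write $\kappa=\kappa(G)$. Apply Proposition 1 to the $G+1$ rules defined by (7). Apply Lemma A3 to the indicators of the intervals of $\mathbb G$, of which there are at most $G^3$. With probability at least $1-C/n$, we obtain (6) and

$$\tilde F_\lambda(I)\le\frac2n\#\{i:\tilde Z_i\in I\}+\frac{C\kappa}n\quad\text{for all }\lambda\text{ and all intervals }I. \tag{A.10}$$

We work on this event.

A function in $\mathcal H(s,L)$ varies by at most $LG^{-(s\wedge1)}\le1/n$ over a distance $1/G$. Thus $|\tilde g(\tilde Z_i)-g(\tilde Z_i)|\le1/n$ by (A.1). Taylor's theorem gives a $q\in\mathcal P_K$ within $LK^{-s}$ of $g$, and the weights reproduce $q$ at $z$. Hence

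$$|w'a_\alpha-g(z)|\le\sqrt2C\sqrt\kappa\,\|w\|+\|w\|_1/n+LK^{-s}(1+\|w\|_1)\le\rho_\lambda(z).$$

Since $|g(z)-g(t)|\le1/n$, the first assertion follows.

For the second, note that $F_\lambda\{\rho_\lambda>u\}\le\tilde F_\lambda\{\rho_\lambda>u\}$, because $\rho_\lambda(t)$ uses the better grid neighbor. Put

$$a\triangleq\frac u{8(r+1)},\qquad K\triangleq\lceil(L/a)^{1/s}\rceil\le C_s(L/u)^{1/s}.$$

If $K>n$, the asserted bound exceeds one for a suitable $C_s$. So assume $K\le n$. Fix an interval $I$ of the partition, and let $E\triangleq\{z\in\mathbb G\cap I:\rho_\lambda(z)>u\}$. It suffices to prove $\tilde F_\lambda(E)\le C_s\kappa/(nu^2)$ and to sum over the $K$ intervals.

Let $\|\cdot\|_\circ$ be the norm on $\mathbf R^n$ with unit ball $\{x+y:\|x\|_\infty\le a,\ \|y\|\le\tau\}$. Its dual norm is $a\|w\|_1+\tau\|w\|$. Take $z\in E$, and suppose that $|q(z)|\le(u/2)\|(q(\tilde Z_i))_i\|_\circ$ for all $q\in\mathcal P_K$. The Hahn–Banach theorem then gives feasible weights with dual norm at most $u/2$. As $LK^{-s}\le a$, this implies $\rho_\lambda(z)\le a+u/2<u$, a contradiction.

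Hence there is a $q_z\in\mathcal P_K$ with $q_z(z)=u/2$ and $\|(q_z(\tilde Z_i))_i\|_\circ\le1$. At most $\tau^2/a^2$ observations satisfy $|q_z(\tilde Z_i)|>2a$. The set $\{t\in I:|q_z(t)|>2a\}$ is a union of at most $2r+1$ intervals. By (A.10), its $\tilde F_\lambda$-mass is at most $m\triangleq C_s\kappa/(nu^2)$.

Suppose that $\tilde F_\lambda(E)>(r+2)^2m$, and draw $z_1,\dots,z_{r+2}$ independently from $\tilde F_\lambda(\cdot|E)$. By a union bound, with positive probability $|q_{z_j}(z_k)|\le2a$ for all $j\ne k$. Since $2a(r+1)<u/2$, the matrix $(q_{z_j}(z_k))_{j,k}$ is then strictly diagonally dominant, so it has rank $r+2$. But its rows are evaluations of polynomials of degree at most $r$, so its rank is at most $r+1$. This contradiction shows that $\tilde F_\lambda(E)\le(r+2)^2m$. ∎

### A.2. Auxiliary Results

In this section $G\ge n$ and $\kappa=\kappa(G)$. For $m$ independent copies of $(X,U)$, let $\Pi_m$ be the number of distinct vectors $(\tilde\lambda(X_i,U_i))_{i\le m}$ as $\lambda$ ranges over $\Lambda$.

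**LEMMA A1.** *Under Assumption 2(a), $\mathbf E\Pi_m\le(3AmG)^v$.*

**Proof of Lemma A1.** The vector is determined by the $mG$ comparisons $(j-U_i)/G\le\lambda(X_i)$, where $i\le m$ and $1\le j\le G$. In the VC case, Sauer's lemma gives $\Pi_m\le(mG+1)^v$.

In the bracketing case, cover $\Lambda$ by at most $(AmG)^v$ brackets $[l,h]$ with $\mathbf E(h-l)\le1/(mG)$. Within one bracket, the $i$th coordinate has at most

$$1+\lfloor Gh(X_i)+U_i\rfloor-\lfloor Gl(X_i)+U_i\rfloor$$

possible values. Since $\mathbf E\lfloor x+U\rfloor=x$, this count has mean at most $1+1/m$. The counts are independent over $i$, so their product has mean at most $e$. Sum over the brackets. ∎

A *pool* is a collection of $N\triangleq G^{15}$ independent copies of $(Y,X,U)$. Write $\mathbf P^*$ and $\mathbf E^*$ for its empirical law and expectation. Call the pool *regular* if $\Pi_N\le G(3ANG)^v$, a number that is at most $e^{C\kappa}$, and

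$$\Gamma\triangleq\sup_{f\in\mathcal A\cup\{1,\bar\alpha^2\}}\ \sup_{\lambda,z}\big|(\mathbf E^*-\mathbf E)f(Y)1\{\tilde\lambda=z\}\big|\le G^{-4}. \tag{A.11}$$

**LEMMA A2.** *Suppose that Assumptions 1 and 2(a) and condition (2) hold, that $\bar\alpha\le G$, and that $\kappa<n$. Let $\mathcal E$ be a measurable set of samples $(Y_i,X_i,U_i)_{i\le n}$. Suppose that, for every regular pool, $n$ independent draws from $\mathbf P^*$ fall in $\mathcal E$ with probability at most $\delta$. Then the original sample falls in $\mathcal E$ with probability at most $\delta+C/G$.*

**Proof of Lemma A2.** By Lemma A1 and Markov's inequality, the bound on $\Pi_N$ fails with probability at most $1/G$. Symmetrization (van der Vaart and Wellner, 1996, Lem. 2.3.1) gives

$$\mathbf E\Gamma\le\frac2N\mathbf E\sup_{f,\lambda,z}\Big|\sum_{j\le N}e_jf(Y_j)1\{\tilde\lambda(X_j,U_j)=z\}\Big|.$$

Given the pool, there are at most $(G+1)\Pi_N$ indicator vectors. For each of them, (A.3) applies to each of the classes $\mathcal A$, $\{1\}$, and $\{\bar\alpha^2\}$, with scale at most $G^2\sqrt N$. Integrating the union bound and using Jensen's inequality gives

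$$\mathbf E\Gamma\le\frac{CG^2}{\sqrt N}\Big(J+\sqrt{\log\{3(G+1)\mathbf E\Pi_N\}}\Big)\le CG^2\sqrt{\kappa/N}\le CG^{-5}.$$

Thus the pool is regular with probability at least $1-C/G$.

Draw $n$ positions in the pool independently and uniformly. They are distinct with probability at least $1-n^2/N$. Conditional on their being distinct, and averaging over the pool, the drawn triples have the law of the original sample. The probability of $\mathcal E$ for the original sample is therefore at most $\delta+C/G+n^2/N$. ∎

**LEMMA A3.** *Suppose that Assumptions 1 and 2(a) hold. Fix at most $G^3$ maps $M$ from $\mathbb G$ to symmetric matrices of order at most $G$ with eigenvalues in $[0,1]$. Put $S\triangleq\sum_iM(\tilde Z_i)$. With probability at least $1-C/G$, for all of these maps and all $\lambda\in\Lambda$,*

$$\lambda_{\min}(S)\ge\tfrac12\lambda_{\min}(\mathbf ES)-C\kappa,\qquad\lambda_{\max}(S)\le6\lambda_{\max}(\mathbf ES)+C\kappa.$$

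**Proof of Lemma A3.** The result is trivial if $\kappa\ge n$. Otherwise use Lemma A2 with $\mathcal A=\{0\}$, and sample from a regular pool. By (A.11),

$$\|\mathbf E^*S-\mathbf ES\|\le n(G+1)G^{-4}\le1.$$

Let $m_-$ and $m_+$ be the smallest and largest eigenvalues of $\mathbf E^*S$. For independent summands with eigenvalues in $[0,1]$, the matrix Chernoff inequalities (Tropp, 2012, Cor. 5.2) give

$$\mathbf P\{\lambda_{\min}(S)\le m_-/2\}\le Ge^{-m_-/8},\qquad\mathbf P\{\lambda_{\max}(S)\ge x\}\le G2^{-x}\quad\text{for }x\ge6m_+.$$

Let $C'$ be a large constant. If $m_-\le C'\kappa$, the required lower bound holds because $S$ is positive semidefinite. Otherwise use the first inequality. For the upper bound, use the second with $x=6m_++C'\kappa$. A union bound over the maps and the $e^{C\kappa}$ restrictions of $\tilde\lambda$ to the pool completes the proof. ∎
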